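# Oracle Inequalities for additive models with more penalty parameters than observations

Claude

*Autonomous unpublished manuscript*

## Abstract

General oracle inequalities for tuning $J$ penalty parameters have a remainder of order at least $J/n$, so they are empty once $J$ reaches the sample size $n$. We show that in additive models, with one penalty parameter per component, the cost of tuning levels off. We assume an arbitrary fixed design, Gaussian errors of known variance, and a known bound on the signal. Let $\rho$ be $1/n$ plus the in-sample risk at the best penalty parameters. Up to powers of $\log(nJ)$, a data-driven choice has risk $O(\rho)$ for Euclidean norm penalties and $O(\rho^{2/3})$ for quadratic penalties. For general nonnegative convex penalties that vanish at zero, tuned over a polynomial range, it has risk $O(\rho^{1/2})$. None of the three exponents can be improved in the worst case. The rule that attains them does not minimize a validation error and is not computationally efficient.

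Keywords: Additive models, Oracle inequalities, Regularization, Metric entropy

## 1 Introduction

Consider the regression model
$$y_i=g^*(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
We identify a function with its vector of values at the design points and write $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. An additive model estimates $g^*$ by a sum of $J$ components. Component $j$ has a basis matrix $X_j\in\mathbb R^{n\times p_j}$, a penalty $P_j$ and its own penalty parameter $\lambda_j$:
$$\hat g(\lambda)=\sum_{j=1}^J X_j\hat\beta_j,\qquad \hat\beta\in\arg\min_\beta\ \frac12\Big\|y-\sum_{j=1}^J X_j\beta_j\Big\|_n^2+\sum_{j=1}^J\lambda_jP_j(\beta_j). \tag{2}$$
Examples include additive smoothing splines, kernel ridge regression with a weighted sum of kernels, and the weighted lasso and group lasso.

The best $\lambda$ depends on $g^*$ and has to be estimated. Bengio (2000) asked how much overfitting results from tuning many such parameters. Feng & Simon (2016, 2020) showed that if the fit is Lipschitz in $\lambda$, tuning by validation costs about $J\log n/n$. A penalty parameter is then no more expensive than a regression coefficient, which they took as support for un-pooling penalty parameters. However, a fully un-pooled high-dimensional model has $J\ge n$, and there the bound says nothing.

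Other general results share this limitation. The bounds of Lecué & Mitchell (2012) for cross-validation, and of Arlot & Bach (2009) and Bellec (2018) for linear estimators, pay for the entropy of the family of candidates. On a grid this is at least of order $J$. The recent bounds of Barnhard (2026) and Nguyen & Nguyen (2026) also grow at least linearly in the number of tuned parameters.

Logarithmic dependence on $J$ is known for orthogonal designs (Donoho & Johnstone 1994). It is also known for other benchmarks: the best subset regression (Foster & George 1994), the best convex combination of given smoothers (Peng 2026), and norm-bounded or sparse combinations of kernels (Cortes et al. 2009, Koltchinskii & Yuan 2010). These results do not compare with the actual risk of (2) at the best $\lambda$ under a general design.

This paper makes that comparison for every $J$, under Gaussian errors of known variance and a known bound on $\|g^*\|_n$. Let $R\gtrsim 1/n$ be the in-sample oracle risk. When $J$ is at least $n$ and at most polynomial in $n$, the best risk that can be guaranteed for all designs is as follows, up to logarithmic factors.

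| Penalty | Best guarantee | If $R=n^{-4/5}$ |
|---|---|---|
| Euclidean norm (lasso, group lasso) | $R$ | $n^{-4/5}$ |
| Quadratic (ridge, splines, kernels) | $R^{2/3}$ | $n^{-8/15}$ |
| Convex and minimized at zero, polynomial range of $\lambda$ | $R^{1/2}$ | $n^{-2/5}$ |

The upper bounds need no sparsity, no condition on the design, and no smoothness in $\lambda$. They remain informative when $J$ is much larger than any power of $n$.

The oracle inequalities and lower bounds are stated in Section 2. Section 3 reduces the oracle inequalities to a covering problem and states its solution for each type of penalty. Limitations are discussed in Section 4, and the remaining proofs are in Section 5.

## 2 Main Result

### 2.1 Oracle inequalities

Throughout, the errors are independent $N(0,\sigma^2)$ and $\|g^*\|_n\le G$, where $\sigma$ and $G\ge\sigma$ are known. The design is fixed except in Section 2.3. The matrices $X_j$ are arbitrary, and $g^*$ need not be additive. The letters $C,c$ denote positive universal constants that may change from line to line.

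We tune $\lambda$ over a set $\Lambda$ under one of three conditions.

**Condition 1.** *$P_j(\beta)=\|\beta\|_2$ for all $j$, and $\Lambda=(0,\infty)^J$.*

**Condition 2.** *$P_j(\beta)=\frac12\|\beta\|_2^2$ for all $j$, and $\Lambda=(0,\infty)^J$.*

**Condition 3.** *Each $P_j:\mathbb R^{p_j}\to[0,\infty]$ is convex and lower semicontinuous with $P_j(0)=0$. The minimum in (2) is always attained, and $\Lambda=[\lambda_{\min},\lambda_{\max}]^J$ with $\lambda_{\min}>0$.*

Conditions 1 and 2 cover norms of reproducing kernel Hilbert spaces: take $X_j$ to be the square root of the kernel matrix. The polynomial part of a smoothing spline can be entered as a separate component, whose penalty parameter may tend to zero.

Define the oracle risk and two logarithmic factors by
$$R(g^*)=\inf_{\lambda\in\Lambda}\mathbb E\|\hat g(\lambda)-g^*\|_n^2,\qquad L=\log\frac{3nJG^2}{\sigma^2},\qquad \ell=\log(3J)+\log\Big(1+\log\frac{\lambda_{\max}}{\lambda_{\min}}\Big).$$

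**Theorem 1.** *Suppose one of Conditions 1–3 holds. There is a data-driven $\hat\lambda\in\Lambda$ such that, for every $g^*$ with $\|g^*\|_n\le G$ and with $\rho=R(g^*)+\sigma^2/n$,*
$$\mathbb E\|\hat g(\hat\lambda)-g^*\|_n^2\le C\begin{cases}\rho L^2&\text{under Condition 1,}\\[2pt] \min\big\{\rho+\sigma^2JL/n,\ (G\rho L)^{2/3}+\rho L^3\big\}&\text{under Condition 2,}\\[2pt] G\sqrt{\rho\ell}&\text{under Condition 3.}\end{cases}$$

The rule does not need to know $\rho$. Both the selected model and the oracle are fitted on all of the data.

For fixed $\sigma$ and $G$, the last line says that tuning is consistent whenever $\rho\ell\to0$. If the oracle converges at a polynomial rate, this permits exponentially many penalty parameters.

Two examples mark the scope of the theorem.

First, additivity is needed. Place the $2(n-1)$ penalties $(g(x_i)\pm g(x_1))^2$ on a single unrestricted function $g$. For any $g^*\in\{\pm\sigma\}^n$, suitable penalty parameters make the fit approach the projection onto the span of $g^*$. Then $R(g^*)\le\sigma^2/n$, yet every estimator has risk at least $c\sigma^2$ for some such $g^*$.

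Second, minimizing the validation error does not work. Suppose each design point appears once in the training set and once in the validation set, the $X_j$ are the indicators of these points, and $g^*=0$. Under Condition 1 or 2 the oracle risk is zero. But the selected fit copies each validation response that lies between zero and its training counterpart, so its risk is at least $c\sigma^2$.

### 2.2 Lower bounds

Let $\sigma=G=1$. For each condition define
$$M(\eta)=\sup\ \inf_{\tilde g}\ \sup_{\|g^*\|_n\le1,\ R(g^*)\le\eta}\mathbb E\|\tilde g-g^*\|_n^2 .$$
The infimum is over all estimators. The outer supremum is over $X_1,\dots,X_J$. Under Condition 3 it is also over the penalties and over ranges with $\lambda_{\max}=3\lambda_{\min}$.

**Theorem 2.** *Suppose $8/n\le\eta\le1$.*

*(a) Under each condition, $M(\eta)\ge c\eta$.*

*(b) Under Condition 2, $M(\eta)\ge c\min\{J/n,\eta^{2/3}\}$. If also $J\ge n^4$ and $\eta\log_2J\le1$, then $M(\eta)\ge c(\eta\log J)^{2/3}$.*

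*(c) Under Condition 3, $M(\eta)\ge c\min\{J/n,\sqrt{\eta/\log n}\}$.*

For quadratic penalties, the two theorems show that $M(\eta)$ equals $\eta+\min\{J/n,\eta^{2/3}\}$ up to a factor $CL^3$. In the worst case, each of the first $n\eta^{2/3}$ penalty parameters costs as much as a regression coefficient, and the rest are almost free. When $J\ge n^4$ and $8/n\le\eta\le(\log J)^{-7}$, the logarithms match as well:
$$c(\eta\log J)^{2/3}\le M(\eta)\le C(\eta\log J)^{2/3}.$$

### 2.3 Generalization error

The two power laws also bound the error at a new point, for any distribution of the covariates. The benchmark is still the in-sample oracle risk, and the predictor is now a weighted average.

**Theorem 3.** *Suppose $x_1,\dots,x_n$ are i.i.d. and independent of the errors, row $i$ of $X_j$ is a fixed measurable function of $x_i$, and $\|g^*\|_\infty\le G$.*

*Suppose Condition 2 holds, or Condition 3 holds for every design. Let $\Psi(\rho)$ be $(G\rho L)^{2/3}+\rho L^3$ or $G\sqrt{\rho\ell}$, respectively, and let $\bar\rho$ be the mean of $\rho$ over the design.*

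*Then there is a randomized predictor $\tilde g$, trained on the first $n-1$ observations, such that*
$$\mathbb E\big(\tilde g(x_n)-g^*(x_n)\big)^2\le C(G/\sigma)^2\,\Psi(\bar\rho).$$

## 3 Complexity of the signals with small oracle risk

From now on we divide $y$ and the $X_j$ by $\sigma$ and use the Euclidean norm $\|\cdot\|$ in (2). This multiplies all penalty parameters by a common factor. The model becomes
$$y=\mu+z,\qquad z\sim N(0,I_n),\qquad \|\mu\|\le A:=G\sqrt n/\sigma .$$
Note that $A\ge\sqrt n$ and $L=\log(3JA^2)$. Write $f_\lambda(y)$ for the fitted vector. By monotonicity of subdifferentials it is unique and 1-Lipschitz in $y$, and $f_\lambda(0)=0$.

The usual approach covers the set of all fitted models. When $J\ge n$ that set can have entropy of order $n$. We instead cover the signals that some $\lambda$ estimates well:
$$\Theta(r)=\big\{\mu:\ \|\mu\|\le A,\ \ \mathbb E\|f_\lambda(\mu+z)-\mu\|^2\le r^2\text{ for some }\lambda\in\Lambda\big\},\qquad r\ge1 .$$

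**Definition 1.** *A set $\Theta\subset\mathbb R^n$ has complexity at most $D$ if there is a list of at most $e^D$ affine subspaces, each of dimension at most $D$, such that every point of $\Theta$ is within distance $\sqrt D$ of one of them.*

Suppose $\Theta(2^i)$ has complexity at most $D_i\ge4^i$, with list $\mathcal V_i$, for $i=0,1,\dots$. The tuning rule has two steps.

1. Minimize $\operatorname{dist}^2(y,V)+48D_i$ over $i$ and $V\in\mathcal V_i$. Let $\tilde\mu$ be the projection of $y$ onto the selected $V$.
2. Choose $\hat\lambda$ to minimize $\|f_\lambda(y)-\tilde\mu\|$ over $\Lambda$, up to an additive error of 1.

The first step is model selection as in Birgé & Massart (2001). The second can be restricted to a fixed countable set of $\lambda$, because a family of 1-Lipschitz maps is separable under locally uniform convergence.

**Lemma 1.** *If $\mu\in\Theta(2^i)$, then $\mathbb E\|f_{\hat\lambda}(y)-\mu\|^2\le CD_i$.*

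### 3.1 Norm penalties

**Lemma 2.** *Suppose Condition 1 holds. Then $\Theta(r)$ has complexity at most $Cr^2L^2$.*

The reason is that a fit with risk $r^2$ typically has $O(r^2L)$ active components. For the lasso, bounds of this kind follow from the degrees-of-freedom formula (Chetverikov et al. 2021; see also Bellec & Zhang 2021), and we borrow that idea. For groups of arbitrary dimension, the degrees of freedom can greatly exceed both the risk and the number of active groups. The proof therefore has to cancel the contribution from within the groups.

### 3.2 Quadratic penalties

**Lemma 3.** *Suppose Condition 2 holds. Then $\Theta(r)$ has complexity at most $C(r^2+JL)$. It also has complexity at most $C\{(r^2AL)^{2/3}+r^2L^3\}$, using subspaces of dimension at most $Cr^2L$.*

Here the oracle need not be sparse. Its variance controls the sum of squares of the small eigenvalues of the combined kernel matrix. Maurey's sampling argument (Pisier 1981) needs their sum, which can be larger by a factor $\sqrt n$. The next lemma needs only the Frobenius norm.

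For a positive semidefinite $\Sigma$, let $t_k(\Sigma)$ be its Frobenius distance to the matrices of rank at most $k$.

**Lemma 4.** *Let $\phi_1,\dots,\phi_N\in\mathbb R^n$ and $H=\log(3nN)$. Let $\mathcal C$ be the set of matrices $\Sigma=\sum_a\omega_a\phi_a\phi_a^\top$ with $\omega_a\ge0$ and $\|\Sigma\|_F\le1$.*

*(i) For $\delta>0$, the set $\mathcal E=\{\Sigma^{1/2}b:\Sigma\in\mathcal C,\ \|b\|\le1\}$ has a $\delta$-net of log-cardinality at most $C(H+H^2/\delta^4)$.*

*(ii) For $k\ge1$, the set $\{\Sigma\in\mathcal C:t_k(\Sigma)\le10^{-3}\}$ contains a $\frac15$-net in Frobenius norm of log-cardinality at most $CkH^2$.*

This lemma is the source of the exponent $2/3$, so we prove it here. We sample as Maurey does, but replace the sample mean by a posterior mean. Its error is bounded by the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012).

*Proof of Lemma 4.* We may assume that the $\phi_a$ are unit vectors. Then $\sum_a\omega_a=\operatorname{tr}\Sigma\le\sqrt n$. For $x\ge0$, let $[x]$ be the smallest element of $\{1/n,2/n,\dots,1\}$ that is at least $\min(x,1)$.

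*A packing bound.* Let $u_1,\dots,u_M$ be points of a Euclidean space that are pairwise more than $\delta$ apart. Attach to each $u_\theta$ a distribution $p_\theta$ on a common alphabet of size at most $e^H$. Draw $\theta$ uniformly, and then draw $v_1,v_2,\dots$ independently from $p_\theta$. By exchangeability and the chain rule for mutual information,
$$\sum_{l=0}^{m-1}I(v_{l+1};v_{l+2}\mid v_1,\dots,v_l)=I(v_1,\dots,v_m;v_{m+1})\le H .$$
Fix an $l<m$ whose term is at most $H/m$. Let a bar denote conditional expectation given $v_1,\dots,v_l$, and put $\pi=\mathbb E[p_\theta\otimes p_\theta]$ and $\pi'=\mathbb E[\bar p\otimes\bar p]$. By joint convexity of the Kullback–Leibler divergence,
$$\sum(\sqrt\pi-\sqrt{\pi'})^2\le \mathrm{KL}(\pi\|\pi')\le H/m. \tag{3}$$

Let $\Delta=\mathbb E\|u_\theta-\bar u\|^2=\mathbb E\|u_\theta\|^2-\mathbb E\|\bar u\|^2$. If $\Delta\le\delta^2/8$, then $\|u_\theta-\bar u\|\le\delta/2$ with probability at least $1/2$. The variable $\bar u$ takes at most $e^{(m-1)H}$ values, and each is within $\delta/2$ of at most one $u_\theta$. Hence
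$$\Delta\le\delta^2/8\quad\text{implies}\quad M\le2e^{(m-1)H}\le e^{mH}. \tag{4}$$
A maximal separated set is a net, so it remains to bound $\Delta$. In both parts the alphabet consists of vectors, and we write $\psi(v,v')=\langle v,v'\rangle$.

*Part (i).* Any $u\in\mathcal E$ can be written as $\sum_a\omega_a\gamma_a\phi_a$ with $\sum_a\omega_a\gamma_a^2\le1$. Let $l_a=[|\gamma_a|]$. Put mass $\omega_a|\gamma_a|l_a/2$ on the vector $2\operatorname{sign}(\gamma_a)\phi_a/l_a$. These masses sum to at most $(1+n^{1/4}/n)/2\le1$, and we put the remainder on $0$. The alphabet has at most $2nN+1$ elements.

This distribution has mean $u$. Since $|\gamma_a|/l_a\le1+\gamma_a^2$, its second moment matrix is at most $2\Sigma+2\sum_a\omega_a\gamma_a^2\phi_a\phi_a^\top$ in the semidefinite order. That matrix has Frobenius norm at most 4.

Under a product $p\otimes p$, the mean of $\psi^2$ is the squared Frobenius norm of the second moment of $p$. So $\psi^2$ has mean at most 16 under both $\pi$ and $\pi'$. By Cauchy–Schwarz and (3),
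$$\Delta=\sum\psi\,(\pi-\pi')\le\Big(2\sum\psi^2(\pi+\pi')\Big)^{1/2}\sqrt{H/m}\le8\sqrt{H/m}.$$
Apply (4) with $m=\lceil4096H/\delta^4\rceil$.

*Part (ii).* Let $U$ project onto $k$ leading eigenvectors of $\Sigma$, with $U=I$ if $k\ge n$. Let $l_a=[\|U\phi_a\|^2]$ and $T=2\sqrt k$. Then
$$\sum_a\omega_al_a\le\operatorname{tr}(U\Sigma)+n^{-1/2}\le T.$$
Put mass $\omega_al_a/T$ on $\sqrt{T/l_a}\,\phi_a$ and the remainder on $0$. This distribution has second moment $\Sigma$, and $\|Uv\|^2\le T$ on its support.

We take the points $u_\theta$ to be the matrices $\Sigma_\theta$. Then $\Delta=\|\psi\|_{L^2(\pi)}^2-\|\psi\|_{L^2(\pi')}^2$, and both norms are at most 1. Let $\psi_T=\min(|\psi|,T)$. For $v,v'$ drawn independently from $p_\theta$,
$$|\psi|-\psi_T\le|\langle(I-U_\theta)v,(I-U_\theta)v'\rangle|,$$
and the right side has second moment $t_k(\Sigma_\theta)^2\le10^{-6}$. By the triangle inequality and (3),
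$$\|\psi\|_{L^2(\pi)}\le10^{-3}+\|\psi_T\|_{L^2(\pi)}\le10^{-3}+T\sqrt{H/m}+\|\psi\|_{L^2(\pi')}.$$
With $m=\lceil10^6T^2H\rceil$ we get $\Delta\le0.004\le(1/5)^2/8$. Apply (4). □

### 3.3 General convex penalties

**Lemma 5.** *Suppose Condition 3 holds. Then $\Theta(r)$ has complexity at most $CrA\sqrt\ell$, using single points as the subspaces.*

The residual of an accurate fit is close to pure noise. The optimality conditions limit the total correlation of the components with this residual. So, outside a few directions, the components must be small in aggregate. This lets us replace them by a short reweighted sum.

## 4 Discussion

In additive models, counting penalty parameters overstates the cost of tuning once $J$ is large. The worst-case cost is then governed by the oracle risk and the shape of the penalty. Un-pooling a group lasso penalty loses only logarithmic factors relative to the un-pooled oracle. With quadratic penalties the oracle can store the signal in the penalty parameters themselves, as the proof of Theorem 2 shows, and Lemma 4 limits how much it can store.

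The main limitation is computational. Our rule searches exponentially long lists, so the results describe what is statistically possible and do not give a practical algorithm. We also assume Gaussian errors of known variance, and we have not determined the exact logarithmic factors under Conditions 1 and 3. Finally, we do not know whether Theorem 3 holds with the oracle's generalization error as the benchmark. That error can be much smaller than the in-sample risk when the oracle interpolates the data.

## 5 The Proof

### Proof of Lemma 1

Let $(\hat\imath,\hat V)$ be selected in the first step. Choose $\nu$ in a member of $\mathcal V_i$ with $\|\nu-\mu\|^2\le D_i$. Then
$$\|\tilde\mu-\mu\|^2\le D_i+2\langle z,\tilde\mu-\nu\rangle+48(D_i-D_{\hat\imath}).$$
For $V\in\mathcal V_{i'}$, let $\chi_V$ be the norm of the projection of $z$ onto $\operatorname{span}(V-\nu)$. This space has dimension at most $2D_{i'}$, so $\mathbb Ee^{\chi_V^2/4}\le e^{D_{i'}}$. By Jensen's inequality,
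$$\mathbb E\sup_{i',V}\big(\chi_V^2/4-3D_{i'}\big)\le\log\sum_{i'}e^{-D_{i'}}\le0 .$$
Also,
$$2\langle z,\tilde\mu-\nu\rangle\le4\chi_{\hat V}^2+\tfrac14\|\tilde\mu-\nu\|^2\le4\chi_{\hat V}^2+\tfrac12\|\tilde\mu-\mu\|^2+\tfrac12D_i .$$
Together these give $\mathbb E\|\tilde\mu-\mu\|^2\le99D_i$. For every $\lambda$, the second step gives
$$\|f_{\hat\lambda}(y)-\mu\|\le\|f_\lambda(y)-\mu\|+2\|\tilde\mu-\mu\|+1 .$$
Take a $\lambda$ with risk at most $4^i\le D_i$. □

### Proof of Theorem 1

Let $D_i$ be $4^i$ plus the bound from Lemma 2, 3 or 5 at $r=2^i$, using the smaller bound in Lemma 3. Take the least $i$ with $4^i\ge n\rho/\sigma^2$. Then $\mu\in\Theta(2^i)$ and $4^i\le4n\rho/\sigma^2$. Apply Lemma 1 and multiply by $\sigma^2/n$. Under Condition 3 the extra term $C\rho$ is absorbed, because $\|f_\lambda(y)\|\le\|y\|$ implies $\rho\le7G^2$. □

### Linear smoothers

For $\tau\in[0,\infty)^J$, let $K_\tau=\sum_j\tau_jX_jX_j^\top$ and $S_\tau=K_\tau(I+K_\tau)^{-1}$. The estimator $Sy$ has risk
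$$\mathcal R(S)=\|(I-S)\mu\|^2+\|S\|_F^2 .$$
Let $V(S)$ be the span of the eigenvectors of $S$ with eigenvalue at least $1/2$. Then
$$\dim V(S)+\operatorname{dist}^2(\mu,V(S))\le4\mathcal R(S). \tag{5}$$

**Lemma 6.** *For $0\le k\le J$, the set of $S_\tau$ with at most $k$ nonzero $\tau_j$ contains an $A^{-2}$-net $\mathcal N_k$ in Frobenius norm with $|\mathcal N_k|\le e^{C_0kL}$, where $C_0$ is universal.*

*Proof.* The case $k=0$ is trivial. Otherwise fix one of the at most $J^k$ index sets of size $k$. The entries of $S_\tau$ lie in $[-1,1]$. Take a grid on this interval with mesh at most $1/(nA^2)$ and at most $4nA^2$ points.

For each entry $(a,b)$ and grid point $x$, the function $\det(I+K_\tau)\{(S_\tau)_{ab}-x\}$ is a polynomial in $\tau$ of degree at most $n$. By Warren's theorem, $m$ polynomials of degree at most $n$ in $k$ variables have at most $(8enm)^k$ sign patterns, zeros included (Goldberg & Jerrum 1995). Here $m\le4n^3A^2$. Two matrices with the same pattern differ by at most $1/(nA^2)$ in each entry. Keep one matrix per pattern. □

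### Proof of Lemma 2

Let $\mu\in\Theta(r)$ and let $f=f_\lambda$ have risk at most $r^2$. Put $\zeta=f(y)-\mu$ and $\hat\alpha=y-f(y)$. The minimum value $v(y)$ of the criterion is convex in $y$ with gradient $\hat\alpha$. So for almost every $y$, the Jacobian $\nabla f$ exists and is symmetric with eigenvalues at most 1. Fix such a $y$, and take a minimizer $\hat\beta$ with the smallest number $k$ of nonzero components.

*Step 1: the Jacobian.* Let $g_j=X_j\hat\beta_j$ for the active components. The optimality conditions show that $(b_j\hat\beta_j)_j$ is a minimizer for the response $\hat\alpha+\sum_jb_jg_j$ whenever all $b_j\ge0$. Hence $\nabla f\,g_j=g_j$. Moreover the $g_j$ are linearly independent, since a linear relation would let us set one $b_j$ to zero without changing the response. Thus $\nabla f$ has at least $k$ eigenvalues equal to 1.

Put $\tau_j=\|\hat\beta_j\|/\lambda_j$. For active $j$ we have $\lambda_j\|\beta_j\|\le\|\beta_j\|^2/(2\tau_j)+\tau_j\lambda_j^2/2$, with equality at $\hat\beta_j$. Minimizing over the active coefficients gives
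$$v(y')\le\tfrac12y'^\top(I-S_\tau)y'+\tfrac12\sum_j\tau_j\lambda_j^2\quad\text{for all }y',$$
with equality at $y'=y$. Comparing first and second derivatives there gives $f(y)=S_\tau y$ and $\nabla f\succeq S_\tau$.

Write $s_i(S)$ for the ordered eigenvalues of $S$. The $i$th eigenvalue of $\nabla f$ is at least $s_i(S_\tau)$, and it equals 1 for $i\le k$. So for $t\ge1$,
$$\sum_i\min\{ts_i(S_\tau),1\}\le t\operatorname{div}f-k(t-1). \tag{6}$$

*Step 2: a fixed smoother.* For $0\preceq S\preceq I$, put $\zeta_S=Sy-\mu$ and
$$Z_1(S)=t\langle z,\zeta_S\rangle-t^2\|\zeta_S\|^2-\sum_i\min\{ts_i(S),1\},\qquad Z_2(S)=\tfrac14\mathcal R(S)-\tfrac12\|\zeta_S\|^2 .$$
We claim that $\mathbb Ee^{Z_1(S)}\le1$ and $\mathbb Ee^{Z_2(S)}\le1$. Both expectations factor in an eigenbasis of $S$. Let $\xi\sim N(0,1)$, $u\ge0$, $w=u\xi+b$ and $a=1-2u+2u^2$. Direct integration gives
$$\mathbb Ee^{\xi w-w^2}=a^{-1/2}e^{-b^2/(2a)},\qquad \mathbb Ee^{-w^2/2}=(1+u^2)^{-1/2}e^{-b^2/(2+2u^2)} .$$
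The first is at most $e^{\min(u,1)}$, because $a\ge\max(e^{-2u},1/2)$. The second is at most $e^{-(u^2+b^2)/4}$ when $u\le1$. Taking $u=ts_i$ in the first and $u=s_i$ in the second proves the claim.

*Step 3: the random smoother.* Set $t=2(C_0L+2)$. For $i=1,2$ let
$$U_i=\max_{k'}\ \max_{S\in\mathcal N_{k'}}\{Z_i(S)-(C_0L+1)k'\}.$$
Then $\mathbb Ee^{U_i}\le\sum_{k'\ge0}e^{-k'}$, so $\mathbb EU_i\le1$.

Let $S'\in\mathcal N_k$ be within $A^{-2}$ of $S_\tau$. Put $Y=1+\|z\|/A$, so that $\mathbb EY^2\le4$. Then $\|\zeta_{S'}-\zeta\|\le Y/A$, both vectors have norm at most $2AY$, and $\sum_i|s_i(S')-s_i(S_\tau)|\le1$. Hence $|Z_1(S')-Z_1(S_\tau)|\le6t^2Y^2$. By (6) and the definitions of $U_1$ and $U_2$,
$$kt/2\le t^2\|\zeta\|^2-t\{\langle z,\zeta\rangle-\operatorname{div}f\}+U_1+6t^2Y^2,$$
$$\mathcal R(S')\le4U_2+2kt+4\|\zeta\|^2+4Y^2 .$$
The term in braces has mean zero by Stein's identity, since $f$ is Lipschitz. So $kt+\mathcal R(S')$ is almost surely bounded by a variable with mean at most $Cr^2L^2$.

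For some $y$ we therefore have $k\le Cr^2L$ and $\mathcal R(S')\le Cr^2L^2$. List all $V(S)$ of dimension at most $Cr^2L^2$ with $S\in\mathcal N_k$ and $k\le Cr^2L$. By (5) and Lemma 6, this list has the required properties. □

### Proof of Lemma 3

If $r>\sqrt n$, use the single subspace $\mathbb R^n$. So assume $r\le\sqrt n$. Under Condition 2, $f_\lambda(y)=S_\tau y$ with $\tau_j=1/\lambda_j$. Let $\mathcal R(S_\tau)\le r^2$. The nearest $S'\in\mathcal N_J$ has $\mathcal R(S')\le(r+2)^2$, so (5) gives the first bound.

For the second bound, let $K=K_\tau$, $\alpha=(I+K)^{-1}\mu$ and $k=\lceil4r^2\rceil$. At most $k$ eigenvalues $\kappa_i$ of $K$ exceed 1, and the others satisfy $\kappa_i\le2s_i(S_\tau)$. Thus
$$\mu=\alpha+K\alpha,\qquad\|\alpha\|\le r,\qquad\alpha^\top K\alpha\le\langle\alpha,\mu\rangle\le rA,\qquad t_k(K)\le2r. \tag{7}$$
Diagonalizing each $X_jX_j^\top$ gives $K=\sum_a\omega_a\phi_a\phi_a^\top$ with $\omega_a\ge0$, for $N=nJ$ vectors $\phi_a$ that do not depend on $\tau$. For a subspace $W$, let $\Pi_W$ project onto its orthogonal complement, and let $K_W=\Pi_WK\Pi_W$. Then $t_k(K_W)\le2r$.

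*Step 1: a starting subspace.* Every matrix $B$ has at most $k$ columns whose span $W$ satisfies
$$\|\Pi_WB\|_F^2\le(k+1)\min_{\operatorname{rank}B'\le k}\|B-B'\|_F^2$$
(Deshpande et al. 2006). Apply this to the columns $\sqrt{\omega_a}\phi_a$. It gives
$$\|K_W\|_F\le\operatorname{tr}K_W\le(k+1)\sum_{i>k}\kappa_i\le2r(k+1)\sqrt n\le12n^2 .$$
There are at most $(N+1)^k$ possible subspaces $W$.

*Step 2: removing the large eigenvalues.* Suppose $\|K_W\|_F\le F$ with $F\ge2000r$. Then $K_W/F$ belongs to the set in Lemma 4(ii) for the vectors $\Pi_W\phi_a$. Take a net point within $1/5$ of it, and enlarge $W$ to $W'$ by adding $k$ leading eigenvectors of that point. Then
$$\|K_{W'}\|_F\le(1/5+10^{-3})F\le F/2.$$
Given $W$, there are at most $e^{CkL^2}$ possibilities for $W'$.

Start from $F=12n^2$ and repeat at most $CL$ times. We reach a subspace $W$ of dimension at most $Cr^2L$ with $\|K_W\|_F\le2000r$. It belongs to a list of at most $e^{Cr^2L^3}$ subspaces that depends on neither $\mu$ nor $\tau$.

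*Step 3: the rest of the signal.* The matrices $\Pi_WK^{1/2}$ and $K_W^{1/2}$ map the unit ball onto the same ellipsoid. By (7), $\Pi_WK\alpha$ therefore lies in $(2000r^2A)^{1/2}\mathcal E$, where $\mathcal E$ is the set in Lemma 4(i) for the vectors $\Pi_W\phi_a$.

Let $D=(r^2AL)^{2/3}$. The scaled set has a $\sqrt D$-net of log-cardinality at most
$$C(L+L^2r^4A^2/D^2)=C(L+D).$$
For some $u$ in this net, $\operatorname{dist}(\mu,u+W)\le r+\sqrt D$. The subspaces $u+W$ form the required list. □

### Proof of Lemma 5

We first prove a sparsification lemma, by iterated rounding in the manner of Beck & Fiala (1981).

**Lemma 7.** *Let $\hat\alpha=z-\zeta$ with $\mathbb E\|\zeta\|^2\le r^2$ and $r\ge1$. Let $g_1,\dots,g_J$ be fixed vectors. Suppose $\mathbb E|\langle\hat\alpha,g_j\rangle|\le w_j$ and $\sum_jw_j\le w$.*

*There is a universal $C_1\ge8$ such that for every integer $m\ge C_1r^2$ there exist $c_j\in[0,2J^6]$, at most $m$ of them nonzero, with*
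$$\sum_jc_jw_j\le w,\qquad\Big\|\sum_j(c_j-1)g_j\Big\|\le Cw/\sqrt m .$$

*Proof.* Start with all $c_j=1$. Suppose the current weights have $k>m$ nonzero entries and satisfy $\sum_jc_jw_j\le w$. Let $B$ have the $k$ corresponding columns $c_jg_j$, so that $\mathbb E\|B^\top\hat\alpha\|_1\le w$. Let $d=\lfloor k/4\rfloor\ge k/8$, and let $s^2$ be the $2d$-th largest eigenvalue of $B^\top B$.

We claim that $s\le Cw/k$, and may assume $s>0$. Delete any set $I$ of $d$ columns. By interlacing, the remaining matrix $B_{-I}$ has $d$ singular values at least $s$. Let $\Pi^I$ project onto the corresponding left singular vectors.

We have $\Pr(\chi_d^2\le\varepsilon d)\le(e\varepsilon)^{d/2}$, and there are at most $2^k$ sets $I$. So for a small universal $\varepsilon$, each of the following events has probability at least $3/4$:
$$\min_I\|\Pi^Iz\|\ge\sqrt{\varepsilon d},\qquad\|\zeta\|\le2r,\qquad\|B^\top\hat\alpha\|_1\le4w .$$
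Take an outcome in all three, and let $I$ index the $d$ entries of $B^\top\hat\alpha$ that are largest in absolute value. Then
$$s(\sqrt{\varepsilon d}-2r)\le\|B_{-I}^\top\hat\alpha\|\le4w/\sqrt d .$$
For large $C_1$ we have $\sqrt{\varepsilon d}\ge4r$, and the claim follows.

Let $E\subset\mathbb R^k$ be the orthogonal complement of the $2d$ leading eigenvectors of $B^\top B$ and the vector $(c_jw_j)_j$. Its dimension is at least $k/4$. A vertex $\xi$ of $E\cap[-1,1]^k$ thus has at least $k/4$ entries equal to $\pm1$. After a change of sign if needed, at least $k/8$ of them equal $-1$.

Replace $c_j$ by $c_j(1+\xi_j)$. This preserves $\sum_jc_jw_j$ and leaves at most $7k/8$ nonzero weights. It moves $\sum_jc_jg_j$ by $\|B\xi\|\le s\sqrt k\le Cw/\sqrt k$.

Repeat until at most $m$ weights remain. The errors are dominated by a geometric series with sum $Cw/\sqrt m$. Each step at most doubles a weight, and there are at most $1+\log J/\log(8/7)$ steps, so $c_j\le2J^6$. □

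We now prove Lemma 5. If $r\sqrt\ell>A$, the single point $0$ suffices, so assume $r\sqrt\ell\le A$. Let $\mu\in\Theta(r)$, and define $\lambda,f,\zeta,\hat\alpha$ as in the proof of Lemma 2. Put
$$h_j(\alpha)=\sup_\beta\{\langle\alpha,X_j\beta\rangle-\lambda_jP_j(\beta)\}\ge0 .$$
By the optimality conditions, $\hat\beta_j$ attains this supremum at $\alpha=\hat\alpha$. Therefore
$$\sum_jh_j(\hat\alpha)+\sum_j\lambda_jP_j(\hat\beta_j)=\langle z-\zeta,\mu+\zeta\rangle . \tag{8}$$
The right side has mean at most $r\sqrt n+rA\le Q:=2rA$.

*Step 1: one good fit.* By Markov's inequality there is a response for which $\|\zeta\|\le2r$ and (8) is at most $4Q$. Let $\beta^0$ be a minimizer for that response, and put $g_j=X_j\beta_j^0$. These vectors are now fixed, while $\hat\alpha$ and $\zeta$ remain random.

Let $b_j$ be the smallest number of the form $2^iQ/(J\lambda_{\max})$, with $i\ge0$ an integer, that is at least $P_j(\beta^0_j)$. Then $\sum_j\lambda_jb_j\le9Q$. In particular $i\le\log_2(9J\lambda_{\max}/\lambda_{\min})$.

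The convex set $B_j=\{X_j\beta:P_j(\beta)\le b_j\}$ contains $0$ and $g_j$. Its support function is at most $\bar h_j=h_j+\lambda_jb_j$, and $\sum_j\mathbb E\bar h_j(\hat\alpha)\le10Q$ by (8). Since $|x|=2x_+-x$,
$$\sum_j\mathbb E|\langle\hat\alpha,g_j\rangle|\le20Q+\mathbb E\Big\langle\zeta,\sum_jg_j\Big\rangle\le20Q+r(A+2r)\le22Q .$$

*Step 2: sparsification.* Apply Lemma 7 with
$$w_j=\mathbb E\bar h_j(\hat\alpha)+\mathbb E|\langle\hat\alpha,g_j\rangle|,\qquad w=32Q,\qquad m=\lceil C_1r^2+rA/\sqrt\ell\,\rceil.$$
The vector $\nu=\sum_jc_jg_j$ satisfies $\|\nu-\mu\|^2\le CrA\sqrt\ell$. Hence $\|\nu\|\le C_2A$ for a universal $C_2$, and $\nu$ belongs to
$$F=\Big(\sum_{j:c_j>0}\lceil c_j\rceil B_j\Big)\cap\{u:\|u\|\le C_2A\}.$$
Writing $z=\hat\alpha+\zeta$ gives
$$\mathbb E\sup_{u\in F}\langle z,u\rangle\le\sum_j\lceil c_j\rceil w_j+C_2rA\le(128+C_2)rA. \tag{9}$$

*Step 3: counting.* The set $F$ is determined by at most $m$ triples $(j,\lceil c_j\rceil,b_j)$. So there are at most $e^{Cm\ell}\le e^{CrA\sqrt\ell}$ candidates for it. Keep those whose Gaussian width is at most the right side of (9).

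By Sudakov's inequality, a set of Gaussian width $\omega$ has a $\delta$-net of log-cardinality at most $C\omega^2/\delta^2$ (Ledoux & Talagrand 1991). Take $\delta^2=rA$ and form the union of these nets. □

### Proof of Theorem 2

Let $r^2=n\eta$, so that $8\le r^2\le n=A^2$. Suppose $\Theta(r)$ contains a translate of $\{\pm1\}^d$ in some orthonormal coordinates. Under the uniform prior, each coordinate contributes a fixed positive Bayes risk, so $M(\eta)\ge cd/n$. We construct such cubes, setting unused matrices $X_j$ to zero.

*(a)* Let $X_1$ have $d=\lfloor r^2/2\rfloor$ orthonormal columns. Under Condition 3 take all $P_j=0$, and otherwise let $\lambda_1\to0$. For signals in the span of $X_1$, the risk equals or tends to $d<r^2$.

*(b)* Let $t$ be a positive integer with $\eta t\le1$, and put $q^*=\frac14(r^4n/t)^{1/3}\ge2$. Let $q\in[2,q^*]$ be a power of two and $d=tq$. Then $d\le n/4$. We show that $M(\eta)\ge cd/n$ if $J$ is large enough for the construction below. By (a), we may assume $d\ge r^2$.

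Choose a family $\mathcal H$ of maps $h:\{1,\dots,t\}\to\mathbb F_q$ such that, for uniform $h$, the values $h(i)$ are uniform and pairwise independent. Affine functions on $\mathbb F_q^s$, with $s$ minimal such that $q^s\ge t$, give $|\mathcal H|\le tq^2\le n^2$. For $t=1$ they give $|\mathcal H|=q$.

Take orthonormal vectors $u_0$ and $u_{i,x}$, for $i\le t$ and $x\in\mathbb F_q$, and let $a=\sqrt{n/2}$. The components are the $2^t|\mathcal H|$ single columns
$$\frac aq\,u_0+\sum_{i=1}^t\varepsilon_iu_{i,h(i)},\qquad h\in\mathcal H,\quad\varepsilon\in\{\pm1\}^t .$$
For $\theta\in\{\pm1\}^d$, let $\mu=au_0+\sum_{i,x}\theta_{i,x}u_{i,x}$. Then $a\le\|\mu\|\le\sqrt n$.

Let $\xi$ be the column with $h$ uniform and $\varepsilon_i=\theta_{i,h(i)}$. Its mean is $\mu/q$. Its covariance has rank at most $d$ and, by pairwise independence, operator norm at most $1/q$. With $T=r/(2\sqrt d)\le1$, the matrix
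$$K=Tq\,\mathbb E\xi\xi^\top=\frac Tq\mu\mu^\top+\Gamma,\qquad0\preceq\Gamma\preceq TI,\quad\operatorname{rank}\Gamma\le d,$$
equals $K_\tau$ for some $\tau\ge0$. By interlacing, $\|S_\tau\|_F^2\le1+dT^2=1+r^2/4$. By the Sherman–Morrison formula,
$$\|(I+K)^{-1}\mu\|=\frac{\|(I+\Gamma)^{-1}\mu\|}{1+(T/q)\,\mu^\top(I+\Gamma)^{-1}\mu}\le\frac{2q}{Ta}.$$
The square of the right side is $32q^3t/(r^2n)\le r^2/2$. Thus $\mathcal R(S_\tau)<r^2$. This persists when the zero entries of $\tau$ are made slightly positive, so $\mu\in\Theta(r)$.

For the first claim, take $t=1$ and the largest admissible $q\le J/2$. If $J<4$, use (a) instead. For the second claim, take $t=\lfloor\frac12\log_2J\rfloor$ and the largest admissible $q$. There are then at most $n^2\sqrt J\le J$ columns, and $d\ge\frac n8(\eta t)^{2/3}$.

*(c)* Let $\gamma=\sqrt{2\log n}$, $b=4\gamma/r$ and $d=\lfloor\min\{J/2,\ r\sqrt n/(16\gamma)\}\rfloor$. If $d=0$, use (a). Otherwise take orthonormal $u_0,\dots,u_d$ and the $2d$ columns $bu_0\pm u_i$. Let $P_j(\beta)=|\beta|$ on $[-1,1]$ and $\infty$ elsewhere, and let $\Lambda=[\gamma,3\gamma]^J$.

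For $\theta\in\{\pm1\}^d$, let $\mu=(db+r/2)u_0+\sum_i\theta_iu_i$. Then $\|\mu\|\le db+r/2+\sqrt d\le\sqrt n$. Give the columns $bu_0+\theta_iu_i$ penalty parameter $\gamma$, and give the others $3\gamma$.

Obtain $z'$ from $z$ by setting its $u_0$ coordinate to zero and clipping its $u_1,\dots,u_d$ coordinates to $[-\gamma,\gamma]$. For the response $\mu+z'$, put coefficient 1 on the columns $bu_0+\theta_iu_i$ and 0 on the others. The residual is $(r/2)u_0+z'$, and its inner product with each of the $2d$ columns lies in $[\gamma,3\gamma]$. The optimality conditions therefore hold, and $f_\lambda(\mu+z')=\mu-(r/2)u_0$.

Finally, $\mathbb E\|z-z'\|^2\le1+de^{-\gamma^2/2}\le2$. Since $f_\lambda$ is 1-Lipschitz, its risk is at most $(r/2+\sqrt2)^2\le r^2$. □

### Proof of Theorem 3

Condition on the design and let $B=G/\sigma$. Use the lists of Lemma 5 or the second lists of Lemma 3, with $D_i$ defined from them as in the proof of Theorem 1.

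The subspaces of Lemma 3 have dimension at most $Cr^2L$. Replace each by a unit net of its intersection with the ball of radius $A+\sqrt{D_i}$. This adds at most $Cr^2L^2$ to the log-cardinality. So, after multiplying $D_i$ by a constant, all lists consist of points. To make them measurable in the design, take the first valid list with rational entries in a fixed enumeration. Then clip all coordinates to $[-B,B]$, which only improves the approximation of $\mu$.

We use sequential exponential weighting (Catoni 2004). Give each point $\nu$ of list $i$ the prior weight $e^{-2D_i}$. These weights sum to at most 1. With $\kappa=1/(4B^2)$, multiply the weight of $\nu$ at time $t$ by $\exp[-\kappa\{(y_t-\nu_t)^2-z_t^2\}]$.

Let $W_t$ be the total weight before time $t$. Let $\langle\cdot\rangle_t$ be the corresponding normalized average, which can be computed from the design and $y_1,\dots,y_{t-1}$. Predict $\hat\mu_t=\langle\nu_t\rangle_t$. Jensen's inequality and the Gaussian moment generating function give
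$$\mathbb E\Big[\log\frac{W_{t+1}}{W_t}\,\Big|\,y_1,\dots,y_{t-1}\Big]\le\log\big\langle e^{-\kappa(\nu_t-\mu_t)^2/2}\big\rangle_t\le-\frac\kappa4(\hat\mu_t-\mu_t)^2 .$$
The last step uses $e^{-x}\le1-x/2$ on $[0,1]$.

If $\mu\in\Theta(2^i)$, then $\mathbb E\log W_{n+1}\ge-2D_i-\kappa D_i$. Summing over $t$ gives $\mathbb E\sum_t(\hat\mu_t-\mu_t)^2\le36B^2D_i$.

To predict at $x_n$, insert it among the training points at a uniformly random position $t$ and report $\sigma\hat\mu_t$. By exchangeability, the risk is at most $CB^2\,\mathbb E\Psi(\rho)$. This is at most $CB^2\Psi(\bar\rho)$ because $\Psi$ is concave. □

## References

Arlot, S. & Bach, F. (2009), 'Data-driven calibration of linear estimators with minimal penalties', arXiv:0909.1884.

Barnhard, H. (2026), 'Model averaging for spatial shrinkage', arXiv:2606.12324.

Beck, J. & Fiala, T. (1981), '"Integer-making" theorems', *Discrete Applied Mathematics* **3**, 1–8.

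Bellec, P. C. (2018), 'Optimal bounds for aggregation of affine estimators', *Annals of Statistics* **46**, 30–59.

Bellec, P. C. & Zhang, C.-H. (2021), 'Second-order Stein: SURE for SURE and other applications in high-dimensional inference', *Annals of Statistics* **49**; arXiv:1811.04121.

Bengio, Y. (2000), 'Gradient-based optimization of hyperparameters', *Neural Computation* **12**, 1889–1900.

Birgé, L. & Massart, P. (2001), 'Gaussian model selection', *Journal of the European Mathematical Society* **3**, 203–268.

Catoni, O. (2004), *Statistical Learning Theory and Stochastic Optimization*, Springer.

Chetverikov, D., Liao, Z. & Chernozhukov, V. (2021), 'On cross-validated Lasso in high dimensions', *Annals of Statistics* **49**; arXiv:1605.02214.

Cortes, C., Mohri, M. & Rostamizadeh, A. (2009), 'New generalization bounds for learning kernels', arXiv:0912.3309.

Deshpande, A., Rademacher, L., Vempala, S. & Wang, G. (2006), 'Matrix approximation and projective clustering via volume sampling', *Theory of Computing* **2**, 225–247.

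Donoho, D. L. & Johnstone, I. M. (1994), 'Ideal spatial adaptation by wavelet shrinkage', *Biometrika* **81**, 425–455.

Feng, J. & Simon, N. (2016), 'Oracle inequalities for multiple penalty parameters', manuscript, University of Washington.

Feng, J. & Simon, N. (2020), 'An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression', *Statistica Sinica* **30**; arXiv:1903.12297.

Foster, D. P. & George, E. I. (1994), 'The risk inflation criterion for multiple regression', *Annals of Statistics* **22**, 1947–1975.

Goldberg, P. W. & Jerrum, M. R. (1995), 'Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers', *Machine Learning* **18**, 131–148.

Koltchinskii, V. & Yuan, M. (2010), 'Sparsity in multiple kernel learning', *Annals of Statistics* **38**, 3660–3695.

Lecué, G. & Mitchell, C. (2012), 'Oracle inequalities for cross-validation type procedures', *Electronic Journal of Statistics* **6**, 1803–1837.

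Ledoux, M. & Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Montanari, A. (2008), 'Estimating random variables from random sparse observations', *European Transactions on Telecommunications* **19**, 385–403.

Nguyen, A. T. & Nguyen, V. A. (2026), 'Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function', arXiv:2608.17343.

Peng, J. (2026), 'Optimal rates for aggregation of affine estimators', arXiv:2609.07166.

Pisier, G. (1981), 'Remarques sur un résultat non publié de B. Maurey', *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Raghavendra, P. & Tan, N. (2012), 'Approximating CSPs with global cardinality constraints using SDP hierarchies', *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 373–387.
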